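# THE EXACT WORST-CASE LOCAL RATE OF SUCCESSIVE PIECEWISE LINEARIZATION AT STRICT MINIMIZERS WITH QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griewank and Walther proved that successive piecewise linear optimization with a proximal term (SPLOP) converges linearly under the Linear Independence Kink Qualification (LIKQ), strict complementarity and a second order sufficiency condition. We determine the worst-case local rate when these three hypotheses are replaced by quadratic growth at a strict local minimizer. Let the objective have a $C^2$ abs-normal form, let $\mu\in(0,\infty)$ be the growth modulus, $\gamma$ the constant in the linearization error bound, and $q\ge\gamma$ the proximal parameter. We bound the R-factor by an explicit number $\rho<1$, which for $q\ge 2\mu$ is
$$\rho=1-\frac{\mu}{q+\sqrt{q(\gamma-\mu)}} .$$
Examples in two variables show that no smaller bound in terms of $\mu,\gamma,q$ holds. The upper bound persists when each nonconvex subproblem is replaced by one convex quadratic program. Under LIKQ, exact SPLOP steps achieve the factor $1-\mu/q$, even without strict complementarity. For $q>\gamma$, quadratic growth is also necessary for uniform local linear convergence to a strict minimizer.

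## 1. Introduction and Motivation

A function $\varphi$ that is evaluated by smooth operations and absolute values has at each point $x$ a piecewise linear model $m(x;y)=\varphi(x)+\Delta\varphi(x;y-x)$. This model was introduced by Griewank [10], and its error is $O(\|y-x\|^2)$, locally uniformly in $x$. We study how fast the method built on it converges when the kinks of $\varphi$ may meet in an arbitrarily degenerate way.

**Successive piecewise linear optimization.** Throughout, $\|\cdot\|$ is the Euclidean norm and $\varphi$ belongs to the class $C^2_{\rm abs}$ recalled in Section 2. The point $x_*$ is the only minimizer of $\varphi$ on a compact neighborhood $\mathcal N$ of $x_*$, and $\gamma>0$ satisfies
$$\varphi(y)\le m(x;y)+\tfrac\gamma2\|y-x\|^2\qquad\text{for all }x,y\in\mathcal N. \tag{1}$$
Every strict local minimizer admits such $\mathcal N$ and $\gamma$. For a fixed $q\ge\gamma$, a *SPLOP step* from $x\in\mathcal N$ is any
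$$x^+\in\operatorname*{argmin}_{y\in\mathcal N}\ \big\{m(x;y)+\tfrac q2\|y-x\|^2\big\}. \tag{2}$$
This includes every minimizer over $\mathbb R^n$ that lies in $\mathcal N$, which is the situation analyzed in [12]. Comparing with $y=x$ and using (1) gives
$$\varphi(x^+)+\tfrac{q-\gamma}2\|x^+-x\|^2\le\varphi(x). \tag{3}$$

We say that an iteration has *local factor at most $\rho$* if for every $r>\rho$ there are $C,\delta>0$ such that all its sequences with $\|x_0-x_*\|\le\delta$ satisfy
$$\|x_k-x_*\|\le C\,r^k\,\|x_0-x_*\|\qquad\text{for all }k\ge0. \tag{4}$$

The main rate result of Griewank and Walther [12, Proposition 3.3] assumes LIKQ, strict complementarity, and positive definiteness of a projected Hessian $U^\top HU$. For $q\ge\max(\gamma,\|U^\top HU\|)$ it gives the R-factor $\|I-U^\top HU/q\|$. Their proof shows that the active kinks are identified, after which SPLOP is a smooth fixed point iteration. They also report linear convergence on examples that violate LIKQ, to which that argument does not apply.

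**Quadratic growth.** Our only further hypothesis concerns the modulus
$$\mu=\liminf_{x\to x_*}\frac{2\,(\varphi(x)-\varphi(x_*))}{\|x-x_*\|^2}\in[0,\infty].$$
Quadratic growth means $\mu>0$. It follows from the hypotheses of [12], and an elementary argument shows that it cannot be avoided.

**Proposition 1.1.** *Let $q>\gamma$. Suppose there are $C$ and $r<1$ such that every $x_0$ near $x_*$ starts a sequence in $\mathcal N$ satisfying (3) and (4). Then $\mu>0$.*

*Proof.* Fix $k\ge1$ with $Cr^k\le\frac12$. By (3) and the Cauchy–Schwarz inequality,
$$\varphi(x_0)-\varphi(x_*)\ge\frac{q-\gamma}{2}\sum_{j<k}\|x_{j+1}-x_j\|^2\ge\frac{q-\gamma}{2k}\|x_k-x_0\|^2\ge\frac{q-\gamma}{8k}\|x_0-x_*\|^2.\qquad\square$$

**The worst-case factor.** Let $0<\mu<\infty$. We will see that then $\mu\le\gamma$. Put
$$\nu(\tau)=(2\tau-1)\mu+q(1-\tau)^2,\qquad \tau_*=\max\{\tfrac12,\,1-\tfrac\mu q\},\qquad \nu_*=\nu(\tau_*).$$
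The number $\nu_*<\mu$ is the minimum of $\nu$ on $[\frac12,1]$. It equals $\mu(1-\mu/q)$ if $q\ge2\mu$, and $q/4$ otherwise. The convex quadratic
$$h(r)=\mu r^2+(q-\gamma)(1-r)^2-\nu_* \tag{5}$$
satisfies $h(\tau_*)=(\mu-\gamma)(1-\tau_*)^2\le0<h(1)$. Hence its largest root $\rho=\rho(\mu,\gamma,q)$ lies in $[\tau_*,1)$. For $q\ge2\mu$ one finds
$$1-\frac\mu q\ \le\ \rho=1-\frac{\mu}{q+\sqrt{q(\gamma-\mu)}}\ \le\ \sqrt{1-\frac\mu q}\,, \tag{6}$$
with equality on the right when $q=\gamma$. We prove the following for $0<\mu<\infty$ and $q\ge\gamma$.

- SPLOP has local factor at most $\rho$, without any kink qualification or complementarity condition. So does a method that solves one convex quadratic program per iteration (Theorem 3.3).
- Under LIKQ, SPLOP has local factor at most $1-\mu/q$ (Theorem 4.1). This is the factor of [12], now without strict complementarity.
- For all $0<\mu\le\gamma\le q$, the supremum of the R-factors of SPLOP over all objectives with these constants equals $\rho$ (Theorem 5.1).

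By (6), when $q\ge 2\mu$ the failure of LIKQ can at most double the worst-case asymptotic number of iterations. For $q=\gamma$ it does double it.

**Related work.** For smooth nonlinear programs, Anitescu [1] showed that quadratic growth and the Mangasarian–Fromovitz qualification imply isolated stationarity and R-linear convergence of a penalty SQP method. Drusvyatskiy and Lewis [8] proved linear convergence of the prox-linear method for convex composite functions under an error bound. Their iteration count grows quadratically in a condition number, and linearly under tilt stability. The objectives considered here need not be convex composite or even Clarke regular, and (6) gives a count linear in $q/\mu$.

Drusvyatskiy, Ioffe and Lewis [7] derive step-size error bounds for general Taylor-like models from a slope error bound. For continuous semialgebraic functions, the latter follows from quadratic growth by a theorem of Drusvyatskiy and Ioffe [6]. Thus, for semialgebraic data and exact steps, linear convergence with some factor is within reach of these works. They do not yield the optimal factor, and [6] shows that quadratic growth does not imply the slope error bound for general functions.

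Other recent results for nonsmooth functions with quadratic growth need additional structure. Davis and Jiang [5] use an active manifold. Lewis and Pirani [15], who study growth of Goldstein subgradients of piecewise $C^2$ functions, assume strong convexity or a regularity property of the active gradients. To our knowledge, the factor $\rho$ and its optimality are new.

**Paper organization.** Section 2 introduces the convex subproblem and a second order expansion of the model. Section 3 proves the general rate, and Section 4 the rate under LIKQ. Section 5 contains the extremal examples, and Section 6 concludes.

## 2. Objectives in Abs-normal Form

Following [11, 12], we write $\varphi\in C^2_{\rm abs}$ if
$$z=F(x,|z|),\qquad \varphi(x)=f(x,|z|).$$
Here $D\supset\mathcal N$ is open in $\mathbb R^n$, the map $\Phi=(F,f):D\times\mathbb R^s_+\to\mathbb R^{s+1}$ is $C^2$ up to the boundary, and $F_i$ depends on $|z_j|$ only for $j<i$. Absolute values and inequalities of vectors and matrices are understood componentwise. The switching vector $z(x)$ is locally Lipschitz in $x$.

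Let $Z=F_x$, $L=F_{|z|}$, $a^\top=f_x$ and $b^\top=f_{|z|}$, all evaluated at $(x,|z(x)|)$. The matrix $L$ is strictly lower triangular. The model and its switching vector are defined by
$$\begin{aligned} z(x;y)&=z(x)+Z(y-x)+L\big(|z(x;y)|-|z(x)|\big),\\ m(x;y)&=\varphi(x)+a^\top(y-x)+b^\top\big(|z(x;y)|-|z(x)|\big).\end{aligned} \tag{7}$$
In particular, $z(x;x)=z(x)$ and $m(x;x)=\varphi(x)$.

**A convex subproblem.** Problem (2) is in general nonconvex, so we also allow a cheaper step. Call $\sigma\in\{-1,1\}^s$ *compatible with $x$* if $\Sigma z(x)=|z(x)|$, where $\Sigma=\operatorname{diag}(\sigma)$. For such $\sigma$ put
$$\begin{aligned}z^\sigma(x;y)&=z(x)+(I-L\Sigma)^{-1}Z(y-x), & g_\sigma^\top&=a^\top+b^\top\Sigma(I-L\Sigma)^{-1}Z,\\ \pi(z)&=|z|-\Sigma z\ \ge 0, & p^\top&=|b|^\top(I-|L|)^{-1}\ \ge 0,\end{aligned}$$
and
$$m_\sigma(x;y)=\varphi(x)+g_\sigma^\top(y-x)+p^\top\pi\big(z^\sigma(x;y)\big). \tag{8}$$
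This function is convex and piecewise linear in $y$, and $m_\sigma(x;x)=\varphi(x)$. It is an $\ell_1$ penalty model of one branch problem, in the manner of Fletcher [9]. Related convex majorants are used in [4, 13].

**Lemma 2.1.** *There is a constant $C$ such that, for all $x\in\mathcal N$, all compatible $\sigma$ and all $y$,*
$$m(x;y)\le m_\sigma(x;y)\le m(x;y)+C\,\|\pi(z(x;y))\|.$$

*Proof.* Write $\tilde z=z(x;y)$, $\hat z=z^\sigma(x;y)$ and $\delta=|\tilde z|-\Sigma\hat z$. By compatibility, $\hat z=z(x)+Z(y-x)+L(\Sigma\hat z-|z(x)|)$. Comparison with (7) gives
$$\tilde z-\hat z=L\delta,\qquad m(x;y)=\varphi(x)+g_\sigma^\top(y-x)+b^\top\delta .$$
Since $\delta=|\tilde z|-|\hat z|+\pi(\hat z)$, we have $|\delta|\le|L||\delta|+\pi(\hat z)$. The matrix $(I-|L|)^{-1}$ is nonnegative, so $|b^\top\delta|\le p^\top\pi(\hat z)$. Therefore
$$0\le m_\sigma(x;y)-m(x;y)\le2p^\top\pi(\hat z).$$
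We also have $\delta=\pi(\tilde z)+\Sigma(\tilde z-\hat z)$, whence $\tilde z-\hat z=(I-L\Sigma)^{-1}L\,\pi(\tilde z)$. The map $\pi$ is Lipschitz and all coefficients are bounded on $\mathcal N$. Thus $p^\top\pi(\hat z)$ is bounded by a fixed multiple of $\|\pi(\tilde z)\|$. $\square$

**Definition 2.2.** A point $x^+\in\mathcal N$ is an *admissible step* from $x\in\mathcal N$ if, for at least one $\sigma$ compatible with $x$,
$$m(x;x^+)+\tfrac q2\|x^+-x\|^2\le\min_{y\in\mathcal N}\big\{m_\sigma(x;y)+\tfrac q2\|y-x\|^2\big\}.$$

By Lemma 2.1, every SPLOP step is admissible. A *QP step* chooses any compatible $\sigma$ and minimizes $m_\sigma(x;y)+\frac q2\|y-x\|^2$ over $y\in\mathbb R^n$. With slack variables for $\pi$, this is a convex quadratic program in $n+s$ variables.

QP steps from points near $x_*$ are admissible as well. By Lemma 2.1, we only need to check that $x^+\in\mathcal N$. Take a closed ball $\mathbb B\subset\mathcal N$ around $x_*$ and a point $x\in\mathbb B$ with $\varphi(x)<\min_{\partial\mathbb B}\varphi$. The convex objective of the QP step is at most $\varphi(x)$ on the segment $[x,x^+]$, and it majorizes $\varphi$ on $\mathbb B$. Hence the segment does not meet $\partial\mathbb B$.

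By (1), an admissible step satisfies
$$2\varphi(x^+)+(q-\gamma)\|x^+-x\|^2\le2m_\sigma(x;y)+q\|y-x\|^2\qquad\text{for all }y\in\mathcal N, \tag{9}$$
and in particular (3). The sets $\{x\in\mathcal N:\varphi(x)\le\varphi(x_0)\}$ shrink to $\{x_*\}$ as $x_0\to x_*$. So a sequence of admissible steps remains in any prescribed neighborhood of $x_*$ if it starts close enough.

**Localization.** From now on $x_*=0$ and $\varphi(0)=0$. If $z_i(0)\ne0$, then $z_i(x)$ and $z_i(x;y)$ have the sign of $z_i(0)$ for all $x,y$ near $0$. We may then replace $|z_i|$ by $\pm z_i$ and eliminate $z_i$ by substitution. By the chain rule, this changes neither $\varphi$, nor $m$, nor the remaining components of $z(x;y)$, for $x,y$ near $0$. The eliminated components contribute nothing to $\pi(z(x;y))$ in Lemma 2.1.

In all local arguments we therefore assume $z(0)=0$, so that $\Phi(0)=0$. *LIKQ* means that after this reduction the matrix $Z$ has full row rank at $0$.

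**Second order expansion.** Let $A=\Phi'(0)$, and let $B=\Phi''(0)$, a symmetric bilinear map with values in $\mathbb R^{s+1}$. For $(y,e)\in\mathbb R^n\times\mathbb R^{s+1}$, define $\Psi(y,e)=(\zeta(y,e),P(y,e))\in\mathbb R^s\times\mathbb R$ as the unique solution of the triangular system
$$(\zeta,P)=A\,(y,|\zeta|)+e. \tag{10}$$
The map $\Psi$ is piecewise linear, positively homogeneous and globally Lipschitz. Put
$$V(y)=(y,|\zeta(y,0)|),\qquad E(x,y)=B(V(x),V(y))-\tfrac12B(V(x),V(x)).$$
The next lemma expresses $\varphi$ and all nearby models through the single map $\Psi$.

**Lemma 2.3.** *For $x,y$ near $0$ there is $e(x,y)\in\mathbb R^{s+1}$ such that*
$$\big(z(x;y),m(x;y)\big)=\Psi\big(y,e(x,y)\big),\qquad e(x,y)=E(x,y)+o(\|x\|^2+\|y\|^2).$$

*Proof.* Let $t=\|x\|+\|y\|$, $w=(x,|z(x)|)$ and $\tilde w=(y,|z(x;y)|)$. Both vectors are $O(t)$. The right hand side of (7) is $\Phi(w)+\Phi'(w)(\tilde w-w)=A\tilde w+e(x,y)$, where
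$$e(x,y)=\Phi(w)-Aw+(\Phi'(w)-A)(\tilde w-w).$$
Uniqueness in (10) gives the first assertion. By Taylor's theorem,
$$e(x,y)=B(w,\tilde w)-\tfrac12B(w,w)+o(t^2)=O(t^2).$$
Since $\Psi$ is Lipschitz, $\tilde w=V(y)+O(t^2)$. The case $y=x$ gives $w=V(x)+O(\|x\|^2)$. Substituting these two relations proves the second assertion. $\square$

In particular, $\varphi(y)=P(y,0)+O(\|y\|^2)$, so minimality implies $P(\cdot,0)\ge0$. Let
$$K=\{v:P(v,0)=0\}$$
be the critical cone. If $0\neq v\in K$, then $\varphi(tv)=O(t^2)$ as $t\downarrow0$, and $\mu<\infty$. If $K=\{0\}$, then $\varphi(y)\ge c\|y\|$ near $0$ for some $c>0$. Hence $\mu=\infty$ holds exactly at sharp minimizers.

## 3. Linear Convergence without Kink Qualification

To exploit (9) we need a good comparison point $y$. For a quadratic form $\varphi$, the tangent at $x$ takes the value $(2\tau-1)\varphi(x)$ at $\tau x$. We show that for $\tau\ge\frac12$ this identity holds asymptotically for every abs-normal form, once $\tau x$ is corrected by a term of second order.

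We use Hoffman's bound [14]: the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the residual. Its use for projecting onto critical cones is standard in second order analysis [3]. Here we apply it in the space of pairs $(y,e)$, where the pieces of $\Psi$ are fixed polyhedra regardless of any qualification.

**Lemma 3.1 (Comparison points).**

*(i) There is $C_0>0$ such that $m_\sigma(x;0)\le C_0\|x\|^2$ for all $x$ near $0$ and all compatible $\sigma$.*

*(ii) Fix $\tau\in[\frac12,1]$ and $\Lambda>0$. For every $x$ near $0$ with $\varphi(x)\le\Lambda\|x\|^2$ there is a point $y$ such that*
$$y=\tau x+O(\|x\|^2),\qquad m_\sigma(x;y)=(2\tau-1)\varphi(x)+o(\|x\|^2)$$
*for all $\sigma$ compatible with $x$. The remainders are uniform over these $x$.*

*Proof.* By Lemma 2.3, both $z(x;0)$ and $m(x;0)$ are $O(\|x\|^2)$. Lemma 2.1 gives (i).

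For (ii), let $e=e(x,x)$. Then $\Psi(x,e)=(z(x),\varphi(x))$ and $e=E(x,x)+o(\|x\|^2)$. Let $S=\operatorname{diag}(\operatorname{sgn}z(x))$, with entries in $\{-1,0,1\}$, and
$$\mathcal C=\{(y',e'):\ \operatorname{sgn}\zeta_i(y',e')\in\{0,S_{ii}\}\text{ for all }i\}.$$
On $\mathcal C$ we have $|\zeta|=S\zeta$, so $\Psi$ solves the linear system $(\zeta,P)=A(y',S\zeta)+e'$. Conversely, if the solution of this linear system has the stated signs, it solves (10). Thus $\mathcal C$ is a convex polyhedral cone, $\Psi$ is linear on $\mathcal C$, and $(x,e)\in\mathcal C$.

Apply Hoffman's bound to the system $(y',e')\in\mathcal C$, $e'=0$, $P(y',e')=0$, which the origin solves. We obtain $u$ with
$$(u,0)\in\mathcal C,\qquad P(u,0)=0,\qquad \|u-x\|\le C\,(\|e\|+\varphi(x))=O(\|x\|^2).$$
The constant is uniform because only finitely many cones $\mathcal C$ occur. Put $\omega=2\tau-1\ge0$ and
$$y=\omega x+(1-\tau)u=\tau x+(1-\tau)(u-x).$$
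Then $(y,\omega e)=\omega(x,e)+(1-\tau)(u,0)$ belongs to $\mathcal C$. Consequently, for every compatible $\sigma$,
$$P(y,\omega e)=\omega\varphi(x),\qquad \pi(\zeta(y,\omega e))=0. \tag{11}$$

Since $V$ is Lipschitz and positively homogeneous, $V(y)=\tau V(x)+O(\|x\|^2)$. Hence $E(x,y)=\omega E(x,x)+O(\|x\|^3)$, and so $e(x,y)=\omega e+o(\|x\|^2)$. Lemma 2.3 now yields
$$\big(z(x;y),m(x;y)\big)=\Psi(y,\omega e)+o(\|x\|^2).$$
The assertion follows from (11) and Lemma 2.1. $\square$

**Isolation.** The lemma first shows that the isolation of $x_*$ among Clarke stationary points, obtained under LIKQ in [12, Proposition 3.1], needs only quadratic growth.

**Proposition 3.2.** *If $\mu>0$, then some neighborhood of $x_*$ contains no other Clarke stationary point. If $0<\mu<\infty$, then $\mu\le\gamma$.*

*Proof.* Let $x\ne0$ be small. If $\varphi(x)>C_0\|x\|^2$, take $y=0$. Otherwise take $y$ from Lemma 3.1(ii) with $\tau=\frac12$ and $\Lambda=C_0$. In both cases, (8) and $\mu>0$ give
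$$g_\sigma^\top(y-x)\le m_\sigma(x;y)-\varphi(x)<0\qquad\text{for all compatible }\sigma.$$
Every limiting gradient of $\varphi$ at $x$ is one of these $g_\sigma$; see [12, Section 2]. Hence the convex hull of the limiting gradients does not contain $0$.

Now let $0<\mu<\infty$, and choose $x_j\to0$ with $2\varphi(x_j)/\|x_j\|^2\to\mu$. Let $y_j$ be the points from Lemma 3.1(ii) with $\tau=\frac12$ and $\Lambda=\mu$. By (1) and Lemma 2.1,
$$2\varphi(y_j)\le\gamma\|y_j-x_j\|^2+o(\|x_j\|^2)=(\gamma+o(1))\|y_j\|^2 .$$
Thus $\mu\le\gamma$. $\square$

**Linear convergence.** We can now prove the main result.

**Theorem 3.3.** *Let $\varphi\in C^2_{\rm abs}$, let $x_*$ be its only minimizer on $\mathcal N$, let (1) hold, and let $q\ge\gamma$. Consider any iteration by admissible steps, for instance by SPLOP steps or QP steps.*

*(i) If $0<\mu<\infty$, the iteration has local factor at most $\rho(\mu,\gamma,q)<1$, the largest root of (5). Moreover, as $x\to x_*$,*
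$$\varphi(x^+)-\varphi(x_*)\le\Big(\frac{\nu_*}{\mu}+o(1)\Big)\big(\varphi(x)-\varphi(x_*)\big). \tag{12}$$

*(ii) If $\mu=\infty$, then $\|x^+-x_*\|=O(\|x-x_*\|^2)$.*

For SPLOP steps, part (ii) is [12, Proposition 1.3].

*Proof.* Taking $y=0$ in (9) gives, for small $x$,
$$2\varphi(x^+)+(q-\gamma)\|x^+-x\|^2\le(2C_0+q)\|x\|^2. \tag{13}$$
Together with sharpness, this proves (ii).

For (i), fix $\tau\in(\frac12,1)$ and put $\omega=2\tau-1$. We claim that, as $x\to0$,
$$2\varphi(x^+)+(q-\gamma)\|x^+-x\|^2\le2\omega\varphi(x)+\big(q(1-\tau)^2+o(1)\big)\|x\|^2. \tag{14}$$
Let $\Lambda=(2C_0+q)/(2\omega)$. If $\varphi(x)>\Lambda\|x\|^2$, then (14) follows from (13). Otherwise it follows by inserting the point $y$ of Lemma 3.1(ii) into (9).

Since $\|x\|^2\le(2/\mu+o(1))\varphi(x)$, inequality (14) gives $\varphi(x^+)\le(\nu(\tau)/\mu+o(1))\varphi(x)$. Letting $\tau\downarrow\tau_*$ proves (12).

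It remains to prove (4) for $r\in(\rho,1)$. As $r$ exceeds the largest root of $h$, we have $h(r)>0$ and $h'(r)>0$. Hence
$$c:=\mu-(q-\gamma)\frac{1-r}{r}=\frac{h'(r)}{2r}\in(0,\mu].$$
Choose $\tau\in(\tau_*,r)$ so close to $\tau_*$ that
$$\varepsilon:=\mu r^2+(q-\gamma)(1-r)^2-\nu(\tau)>0 .$$
Then $\omega=2\tau-1\le\tau^2\le r^2$, and
$$cr^2=\mu r^2-(q-\gamma)r(1-r)=\nu(\tau)+\varepsilon-(q-\gamma)(1-r). \tag{15}$$
Consider the merit function
$$W(x)=2\varphi(x)-(\mu-c)\|x\|^2 .$$
By the definition of $\mu$,
$$(c-o(1))\|x\|^2\le W(x)\le2\varphi(x). \tag{16}$$
Expanding $\|x^+-rx\|^2\ge0$ shows that
$$\|x^+-x\|^2\ge(1-r)\|x\|^2-\frac{1-r}{r}\|x^+\|^2 .$$
We insert this into (14), and then use (15) and (16):
$$\begin{aligned}W(x^+)&\le2\omega\varphi(x)+\big[q(1-\tau)^2-(q-\gamma)(1-r)+o(1)\big]\|x\|^2\\ &=\omega W(x)+\big[(r^2-\omega)c-\varepsilon+o(1)\big]\|x\|^2\\ &\le r^2W(x)-(\varepsilon-o(1))\|x\|^2 .\end{aligned}$$
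Thus $W(x^+)\le r^2W(x)$ and $W(x)\ge\frac c2\|x\|^2$ on a neighborhood of $0$. If $x_0$ is small enough, all iterates stay in this neighborhood. Using (16) and (13) for the first step, we obtain for $k\ge1$
$$\tfrac c2\|x_k\|^2\le r^{2(k-1)}W(x_1)\le r^{2(k-1)}(2C_0+q)\|x_0\|^2 .$$
This is (4). $\square$

Combining Theorem 3.3 with Proposition 1.1 gives a characterization.

**Corollary 3.4.** *Let $q>\gamma$. Then SPLOP has a local factor less than one at the strict minimizer $x_*$ if and only if $\mu>0$. The same holds for the iteration by QP steps.*

## 4. The Convergence Factor under LIKQ

Without strict complementarity the active kinks need not be identified, and the iteration map need not be differentiable or even single-valued. Nevertheless, the factor of [12] remains valid. As merit function we use the optimal value of the subproblem, a device employed for instance in [2].

**Theorem 4.1.** *Under the assumptions of Theorem 3.3(i), suppose that LIKQ holds at $x_*$. Then the iteration by SPLOP steps (2) has local factor at most $1-\mu/q$.*

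*Proof. Step 1: the limiting model.* Let $Z$ and $a$ be evaluated at $0$, and let $Z^+$ be a right inverse of $Z$. For $e=(e',e'')\in\mathbb R^s\times\mathbb R$ define the linear maps
$$Te=-Z^+e',\qquad \ell(e)=e''+a^\top Te.$$
From (10) we read off $\zeta(y+Te,e)=\zeta(y,0)$ and
$$P(y+Te,e)=P(y,0)+\ell(e). \tag{17}$$
In particular, $P(y,e)\ge\ell(e)$ for all $y$ and $e$. Put $G(u,v)=\ell(E(u,v))$. For $c\ge0$ the function $c\mapsto G(u,cv)$ is affine, and
$$G(cv,cv)=c^2G(v,v),\qquad G(v,cv)=(2c-1)G(v,v).$$

Let $0<t_j\to0$, $x_j/t_j\to u$ and $y_j/t_j\to v$. By Lemma 2.3, $e(x_j,y_j)=t_j^2E(u,v)+o(t_j^2)$. With (17) and the Lipschitz continuity of $P$, this gives two facts.

(a) We always have $\liminf_j m(x_j;y_j)/t_j^2\ge G(u,v)$.

(b) If $v\in K$ and $y_j=t_jv+t_j^2\,TE(u,v)$, then $m(x_j;y_j)/t_j^2\to G(u,v)$.

Recall that $\varphi(y)=m(y;y)$. Applying (b) with $u=v$ and $x_j=y_j$ gives the first inequality below. For the second, apply (1) to the points in (b), and bound $\varphi(y_j)$ from below by (a). Thus, for all $v\in K$ and all $u$,
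$$2G(v,v)\ge\mu\|v\|^2,\qquad G(v,v)\le G(u,v)+\tfrac\gamma2\|v-u\|^2. \tag{18}$$

*Step 2: decrease of the optimal value.* Let $M(x)$ be the optimal value in (2). For small $x$,
$$\tfrac\mu4\|x^+\|^2\le\varphi(x^+)\le M(x)\le(C_0+\tfrac q2)\|x\|^2. \tag{19}$$
We claim that
$$M(x^+)\le(1-\mu/q)^2M(x)+o(\|x\|^2). \tag{20}$$
It suffices to verify this along a subsequence of any given sequence $0\ne x_j\to0$ with SPLOP steps $x_j^+$. Put $t_j=\|x_j\|$. By (19) we may assume $x_j/t_j\to u$ and $x_j^+/t_j\to v$. Since $P(x_j^+,0)=\varphi(x_j^+)+O(t_j^2)=O(t_j^2)$, we have $v\in K$. If $v=0$, then $M(x_j^+)=o(t_j^2)$ by (19), and (20) holds.

Let $v\ne0$. Define
$$\hat\mu=\frac{2G(v,v)}{\|v\|^2}\ge\mu,\qquad \chi(c)=G(u,cv)+\tfrac q2\|cv-u\|^2\quad(c\ge0).$$
By (a), (b) and the optimality of $x_j^+$,
$$\chi(1)\le\liminf_j M(x_j)/t_j^2\le\limsup_j M(x_j)/t_j^2\le\chi(c)\qquad\text{for all }c\ge0.$$
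So $M(x_j)/t_j^2\to\chi(1)$, and the quadratic polynomial $\chi$ is minimal at $c=1$. Applying (18) to $cv\in K$ and using $q\ge\gamma$, we get
$$\chi(1)+\tfrac q2(c-1)^2\|v\|^2=\chi(c)\ge\tfrac{\hat\mu}2c^2\|v\|^2\qquad\text{for all }c\ge0.$$
Letting $c\to\infty$ shows that $\hat\mu<q$. With $\tau=1-\hat\mu/q>0$, the choice $c=1/\tau$ yields
$$\chi(1)\ge\frac{\hat\mu}{2\tau}\|v\|^2.$$
Finally, apply (b) with the base points $x_j^+$ and the direction $\tau v\in K$:
$$\limsup_j\frac{M(x_j^+)}{t_j^2}\le\tfrac12\big[(2\tau-1)\hat\mu+q(1-\tau)^2\big]\|v\|^2=\tfrac12\hat\mu\tau\|v\|^2\le\tau^2\chi(1).$$
Since $0<\tau\le1-\mu/q$, this proves (20).

*Step 3: conclusion.* Given $r>1-\mu/q$, choose $\varepsilon>0$ with $(1-\mu/q)^2+4\varepsilon/\mu\le r^2$. By (19) and (20), for small $x$,
$$M(x^+)+\varepsilon\|x^+\|^2\le r^2M(x)+o(\|x\|^2)\le r^2\big(M(x)+\varepsilon\|x\|^2\big).$$
Iterating this inequality and using (19) gives (4). $\square$

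The smooth function $\frac\mu2\|x\|^2$ attains the factor $1-\mu/q$.

To compare with [12], note that under LIKQ
$$\mu=\min\{2G(v,v):v\in K,\ \|v\|=1\}.$$
One inequality is (18). The other follows from (a), applied along a sequence that realizes the limit inferior defining $\mu$.

The hypotheses of [12] provide a multiplier $\lambda$ with $a^\top+\lambda^\top Z=0$ and $b^\top+\lambda^\top L>|\lambda|^\top$. Then $P(y,0)=(b^\top+\lambda^\top L)|\zeta|-\lambda^\top\zeta$, so $K=\ker Z$. Moreover $\ell(e)=e''+\lambda^\top e'$, and hence $2G(v,v)=v^\top Hv$ on $K$, where $H=(f+\lambda^\top F)_{xx}$ at $0$. If the columns of $U$ form an orthonormal basis of $\ker Z$, then $\mu$ is the least eigenvalue of $U^\top HU$. For $q\ge\|U^\top HU\|$ we obtain $1-\mu/q=\|I-U^\top HU/q\|$, the factor in [12, Proposition 3.3].

## 5. Examples

**Optimality of the general factor.** The model depends on the representation of $\varphi$, and without a kink qualification that representation may contain redundant kinks. We use them to place a narrow notch in the model, exactly as deep as (1) allows.

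**Theorem 5.1.** *Let $0<\mu\le\gamma\le q$. If $\gamma>\mu$, let $r\in(\tau_*,\rho)$, which is a nonempty interval. If $\gamma=\mu$, let $r=\rho$. Then the function $\varphi(x)=\frac\mu2\|x\|^2$ on $\mathbb R^2$ has a polynomial abs-normal form with the following properties.*

*(i) $|\varphi(y)-m(x;y)|\le\frac\gamma2\|y-x\|^2$ for all $x,y\in\mathbb R^2$.*

*(ii) There are SPLOP sequences starting arbitrarily close to $0$ with $\|x_k\|=r^k\|x_0\|\ne0$. Each of their steps is the unique minimizer of the regularized model over $\mathbb R^2$.*

*Hence no number smaller than $\rho(\mu,\gamma,q)$ can replace it in Theorem 3.3, even for exact SPLOP steps.*

*Proof.* Write $x=(\xi,\eta)$ and $y=x+d$ with $d=(d_1,d_2)$. First represent $\varphi$ as $\frac\mu2|\xi^2+\eta^2|$. The model is then $\frac\mu2|x^\top(x+2d)|$. Since $\|y\|^2=x^\top(x+2d)+\|d\|^2$, its error is at most $\frac\mu2\|d\|^2$. The regularized model
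$$R_1(d)=\tfrac\mu2|x^\top(x+2d)|+\tfrac q2\|d\|^2$$
is strongly convex, and its minimizer is a multiple of $x$. For $d=(\tau-1)x$ it equals $\frac12[\mu|2\tau-1|+q(1-\tau)^2]\|x\|^2$. Therefore
$$\min R_1=\tfrac12\nu_*\|x\|^2,\quad\text{attained at }y=\tau_*x. \tag{21}$$
If $\gamma=\mu$, then $h(\tau_*)=0$ and $h'(\tau_*)=2(\mu-q(1-\tau_*))\ge0$. So $\rho=\tau_*$, and this case is settled.

Now let $\gamma>\mu$. Then $h(\tau_*)<0$, so $\tau_*<\rho$, and our $r$ satisfies $r>\frac12$ and $h(r)<0$. Choose $\theta>0$ so small that
$$(2r+1)\theta^2<2r-1,\qquad \mu r^2+(q-\gamma)\frac{(1-r)^2+(1+r)^2\theta^2}{1+\theta^2}<\nu_*. \tag{22}$$
Put
$$\alpha=\frac{1-r}\theta,\qquad\kappa=\frac{\gamma-\mu}2\big(\alpha^2+(1+r)^2\big),\qquad d_*=d_*(x)=-\big(\alpha|\eta|,\ (1+r)\eta\big).$$
Then $\kappa\eta^2=\frac{\gamma-\mu}2\|d_*\|^2$. Let $\eta_\pm=\frac12(|\eta|\pm\eta)$. For a constant $\beta\ge\kappa/r$, to be enlarged below, define
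$$\psi(\xi,\eta)=-\kappa\eta_+^2-\beta\,\big|\eta_+\xi-\alpha\eta_+^2\big|-\beta\,\big|\eta_+\eta_-+r\eta_+^2\big| .$$
Since $\psi\le0$, the expression
$$\varphi(x)=\tfrac\mu2|\xi^2+\eta^2|-\max\{0,\psi(\xi,\eta)\}-\max\{0,\psi(\xi,-\eta)\} \tag{23}$$
still represents $\frac\mu2\|x\|^2$. With $\max\{0,t\}=\frac12(t+|t|)$, it defines a polynomial abs-normal form.

*The model.* Denote the piecewise linearization of an expression by brackets. For $l_1,l_2\in\{\xi,\eta_+,\eta_-\}$, definition (7) gives
$$[l_1l_2]=l_1(x)l_2(y)+l_1(y)l_2(x)-l_1(x)l_2(x).$$
There are three cases.

- If $\eta\le0$, then $[\eta_+^2]=0$, so $[\psi]\le0$.
- If $\eta>0$ and $\eta+d_2\ge0$, then $[\eta_+\eta_-]=0$, so $[\psi]\le(\kappa-\beta r)\,|[\eta_+^2]|\le0$.
- If $\eta>0>\eta+d_2$, then $[\eta_+^2]=-\eta^2$, $[\eta_+\xi]=\eta d_1$ and $[\eta_+\eta_-]=-\eta(\eta+d_2)$. Hence $[\psi]=\kappa\eta^2-\beta\eta\|d-d_*\|_1$.

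In the second case $\|d-d_*\|_1\ge r\eta$, so $\kappa\eta^2-\beta\eta\|d-d_*\|_1$ is nonpositive there as well. The last term of (23) is handled by reflecting $\eta$. Thus, for all $x$ and $d$,
$$m(x;x+d)=\tfrac\mu2|x^\top(x+2d)|-\max\big\{0,\ \kappa\eta^2-\beta|\eta|\,\|d-d_*\|_1\big\}. \tag{24}$$

*The error bound.* We have $\|d\|^2\ge\|d_*\|^2-2\|d_*\|_\infty\|d-d_*\|_1$. If $\beta\ge(\gamma-\mu)\max\{\alpha,1+r\}$, it follows that the maximum in (24) is at most $\frac{\gamma-\mu}2\|d\|^2$. This proves (i).

*The iteration.* Let $\xi>0$ and $|\eta|=\theta\xi$. Then
$$x+d_*=r\,(\xi,-\eta),$$
which is a point of the same kind. By (24), the regularized model equals $\min\{R_1,R_2\}$, where
$$R_2(d)=R_1(d)-\kappa\eta^2+\beta|\eta|\,\|d-d_*\|_1 .$$
By (22), $x^\top(x+2d_*)=(2r-1)\xi^2-(2r+1)\eta^2>0$. Thus $R_1$ is differentiable at $d_*$, with gradient $\mu x+qd_*$. The ratio $\|\mu x+qd_*\|_\infty/|\eta|$ is the same for all points $x$ under consideration, and it does not depend on $\beta$. We enlarge $\beta$ so that it exceeds this ratio.

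Then $0\in\partial R_2(d_*)$, so $d_*$ is the unique minimizer of the strongly convex function $R_2$. By (22), its value satisfies
$$\begin{aligned}2R_2(d_*)&=\mu\big(r^2\|x\|^2-\|d_*\|^2\big)+q\|d_*\|^2-(\gamma-\mu)\|d_*\|^2\\&=\mu r^2\|x\|^2+(q-\gamma)\|d_*\|^2\ <\ \nu_*\|x\|^2 .\end{aligned}$$
In view of (21), $d_*$ is the unique global minimizer of the regularized model. Hence $x^+=r(\xi,-\eta)$, and (ii) follows by induction, with $\mathcal N$ any closed disc around $0$. $\square$

In particular, the factor $1-\mu/q$ of Theorem 4.1 fails without LIKQ whenever $\gamma>\mu$.

**Two test problems.** The functions $\max(|\xi|,\eta^2)$ on $\mathbb R^2$ and $\max_i x_i^2$ on $\mathbb R^n$, $n\ge2$, are Examples 2.7 and 2.10 of [12]. Both violate LIKQ, and linear convergence was observed for both. Theorem 3.3 covers them.

For the first, $\mu=2$ and we may take $\gamma=2$, so $\rho=\max\{\frac12,1-2/q\}$. For $2\le q\le4$ this equals the factor $0.5$ reported in [12]. For the second, $\mu=2/n$ and $\gamma=2$, so $q=2$ gives $\rho=\sqrt{1-1/n}$.

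**Nonisolated minimizers.** Linear convergence can fail if growth is measured by the distance to a continuum of minimizers.

*Example 5.2.* Consider
$$\varphi(\xi,\eta)=\min\big\{|\eta^2|,\ |\eta-\xi^2|+\tfrac1{10}\xi^4\big\}.$$
Its minimizers form the line $\eta=0$. Since $\eta^2\le2(\eta-\xi^2)^2+2\xi^4$, we have $\varphi\ge\eta^2/20$ near the origin. There (1) holds with $\gamma=3$. Fix $q\ge3$, put $w=\eta-\xi^2$, and let $\xi>0$ be small with $|w|\le\xi^4/10$.

The regularized model is the minimum of two functions. The first is at least $\eta^2/4$, by the computation leading to (21). The second is
$$|w+d_2-2\xi d_1|+\tfrac1{10}\xi^4+\tfrac25\xi^3d_1+\tfrac q2\|d\|^2 .$$
At $d=0$ it is at most $\xi^4/5<\eta^2/4$, so it determines the step. Its optimality conditions are solved by
$$d=-\tfrac1q\big(\tfrac25\xi^3-2\lambda\xi,\ \lambda\big),\qquad\lambda=\frac{qw+\frac45\xi^4}{1+4\xi^2}=O(\xi^4),$$
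because $w+d_2-2\xi d_1=0$ and $|\lambda|\le1$. Hence
$$\xi^+=\xi-\tfrac{2}{5q}\xi^3+O(\xi^5),\qquad w^+=-d_1^2=O(\xi^6).$$
The conditions on $\xi$ and $w$ are therefore preserved. The iterates converge to the origin with $\xi_{k+1}/\xi_k\to1$ and $\eta_{k+1}/\eta_k\to1$. So even their distance to the set of minimizers decreases only sublinearly.

## 6. Summary and Outlook

At a strict local minimizer of a $C^2_{\rm abs}$ function with quadratic growth, SPLOP converges at least linearly for every $q\ge\gamma$. For finite growth modulus, its exact worst-case local factor is $\rho(\mu,\gamma,q)$ in general and $1-\mu/q$ under LIKQ. Strict complementarity is needed for neither result. The bound $\rho$ does not require solving the nonconvex model problem, since one convex quadratic program per iteration suffices.

Two questions remain open. First, our lower bound concerns exact SPLOP steps, and we do not know whether the iteration by QP steps alone has a smaller worst-case factor. Second, the extremal examples use redundant kinks. It would be useful to know the worst-case factor under conditions weaker than LIKQ that exclude them, such as the Mangasarian–Fromovitz kink qualification discussed in [12].
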